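\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\def\qed{\hfill\rule{.08in}{.08in}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
A Distributed Observer for a Jointly Observable Linear System with a Network Strongly Connected a Positive Fraction of the Time
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
The high-gain distributed observer of Wang, Liu and Morse is shown to estimate the state of any jointly observable, continuous-time, input-free linear system at any prescribed exponential rate $\lambda$, provided the directed graph of its $m$ agents is strongly connected on a set of times of lower density $p>0$. The switching need only be measurable. No dwell time, double stochasticity or commutativity is assumed, and the agents may use different gains. With suitable output injection, coupling gains of at least $15m^2m!(\lambda+\alpha)/(\gamma_0^2p^{m-1})$ suffice, where $\alpha$ bounds the growth of the system and $\gamma_0$ measures its joint observability. For a common gain and $\gamma_0\le 1/2$, this is worst-case optimal to within a factor $90m^3$. Conversely, for signals with finite switching frequency, $p>0$ is necessary if this observer is to work for every jointly observable system. For arbitrary measurable signals, a relaxed density is positive if and only if gains growing linearly in $\lambda$ suffice for every such system.
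\end{abstract}

\section{Introduction}
In distributed state estimation, each of $m$ agents senses one output $y_i=C_ix$ of a jointly observable system $\dot x=Ax$ and must recover all of $x$ with the help of its neighbors. For a fixed network, solutions are given in \cite{park,TAC18,mitra}. A particularly simple observer, which originates in \cite{kim} and is developed in \cite{han,ACC19}, lets each agent estimate what it can observe and run a high-gain consensus on its unobservable space. The agents exchange only their estimates.

Wang, Liu and Morse \cite[Theorem 1]{WLM} prove that this observer attains any convergence rate if the graph is strongly connected at all times and switches with a dwell time. They also allow an average dwell time, and they allow arbitrary switching if the weights are doubly stochastic. The same restrictions appear in \cite[Theorems 2 and 3]{split}. Koo, Lee and Shim \cite[Theorem 5]{koo} allow disconnected periods, provided that within bounded gaps the network dwells for a fixed time on a strongly connected graph. They assume that $A$ commutes with the orthogonal projections on the unobservable spaces, and they leave the general case open. Under the same assumption they characterize stability by the decay rate of an auxiliary switched system.

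Networks which are only jointly connected have been treated under other restrictions or with other estimators. Examples are neutrally stable systems \cite{liuhuang}, fast switching \cite{yang,guay}, a single leader output \cite{chen}, discrete-time estimators which exchange the age of their information \cite{aoi}, and agents which know all the $C_i$ and the paths in the current graph \cite{xu}.

This paper keeps the observer of \cite{WLM} and asks what it needs from the network. There are three results.
\begin{itemize}
\item Theorem~\ref{thm:1} gives any rate, for any jointly observable system and under measurable switching, when a certain connection density is positive. Strong connectivity for a positive fraction of the time is enough. This removes the dwell time and the permanent connectivity from \cite[Theorem 1]{WLM}, and the dwelling and commutativity from \cite[Theorem 5]{koo}.
\item Theorem~\ref{thm:2} is a converse. For signals with finite switching frequency, the conclusion of \cite[Theorem 1]{WLM} holds for all jointly observable systems if and only if the density is positive. For general measurable signals, positive density is equivalent to the sufficiency of gains linear in the rate.
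\item Theorem~\ref{thm:3} shows that the gain bound for intermittent strong connectivity has the correct worst-case order in the rate, the observability margin and the connected fraction, and the correct growth in $m$ up to a factor of order $m^3$.
\end{itemize}
The negative results concern this observer only.

Several ingredients come from earlier work. The splitting of the error is that of \cite{kim,ACC19,WLM}. For $A=0$ the unobservable part of the error obeys the projection consensus flow of \cite{shi}, whose convergence under switching is known. The use of the largest agent norm for such systems is standard \cite{mou,shi}. The idea that only sets of agents with insufficient data need incoming arcs is taken from the $\mathcal D$-connectivity of \cite{liu}. The strongly connected graph in Theorem~\ref{thm:3} is of a type known to have factorially small stationary probabilities \cite{aksoy}. The main new steps are a logarithmic barrier estimate, which is insensitive to the switching speed and to the ratios of the gains, and a family of systems whose errors obey a comparison principle.

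\subsection{Projections and Norms}
The Euclidean norm and its induced matrix norm are written $|\cdot|$, and a prime denotes transposition. For a list of vectors $z=(z_1,\ldots,z_m)$, put $\|z\|=\max_i|z_i|$. Inequalities between vectors are entrywise, and $\one$ is the vector of ones. Let $P$ be the orthogonal projection on a subspace containing $v$. Then for every $\xi$,
\begin{gather}
|(I-P)\xi|\le|\xi-v|,\label{eq:dist}\\
2v'(P\xi-v)=|\xi|^2-|v|^2-|v-\xi|^2.\label{eq:pol}
\end{gather}
Solutions of differential equations are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

\section{Problem}
There are $m\ge2$ agents, with labels in $\mathbf m=\{1,\ldots,m\}$. Agent $i$ senses $y_i$, where
\begin{equation}\label{eq:sys}
\dot x=Ax,\qquad y_i=C_ix,\quad i\in\mathbf m,\qquad x\in\R^n.
\end{equation}
Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$ and $P_i$ the orthogonal projection on it. Thus $A\mathcal V_i\subset\mathcal V_i\subset\ker C_i$. A nonempty set $\mathcal S\subset\mathbf m$ is {\em jointly observable} if $\bigcap_{i\in\mathcal S}\mathcal V_i=0$. The system is always assumed to be jointly observable, meaning that $\mathbf m$ is. Equivalently,
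\[
\gamma_0=\min_{|\xi|=1}\max_{i\in\mathbf m}|(I-P_i)\xi|
\]
is positive. Fix $\alpha\ge0$ such that $v'Av\le\alpha|v|^2$ for all $v\in\bigcup_i\mathcal V_i$. For example, $\alpha=|A|$ will do.

At time $t$, agent $i$ receives the estimates of a set $\mathcal N_i(t)$ of $m_i(t)$ neighbors, which includes $i$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$. A {\em signal} is any Lebesgue measurable map $t\mapsto\mathbb N(t)$ on $[0,\infty)$. It has {\em finite switching frequency} if there is a number $\nu$ such that, for all large $t$, the interval $[0,t]$ can be divided into at most $\nu t$ intervals with $\mathbb N$ constant in the interior of each. Signals with a dwell time or an average dwell time have this property.

Let $x_i$ be the estimate of agent $i$, and put $e_i=x_i-x$ and $e=(e_1,\ldots,e_m)$. An observer has {\em rate} $\lambda$ if there is a constant $c$ such that every solution satisfies
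\begin{equation}\label{eq:rate}
\|e(t)\|\le c\,e^{-\lambda(t-\tau)}\|e(\tau)\|
\end{equation}
for $\tau=0$ and all $t\ge0$. It has {\em uniform rate} $\lambda$ if \eqref{eq:rate} holds for all $t\ge\tau\ge0$. The problem is to find the signals for which every rate can be attained, and the gain which this takes.

Connectivity will be measured as follows. Let $\mathscr F_0$ be the family of all nonempty proper subsets of $\mathbf m$. For $\mathcal S\in\mathscr F_0$, put $\chi_{\mathcal S}(t)=1$ if some agent in $\mathcal S$ has a neighbor outside $\mathcal S$ at time $t$, and $\chi_{\mathcal S}(t)=0$ otherwise. Given a nonempty family $\mathscr F\subset\mathscr F_0$ and an interval $J$, define
\[
\chi(t)=\min_{\mathcal S\in\mathscr F}\chi_{\mathcal S}(t),\qquad
\kappa(J)=\min_{\mathcal S\in\mathscr F}\int_J\chi_{\mathcal S}.
\]
For $h>0$, let $\chi_h$ be the step function which equals $\kappa(J)/h$ on each {\em grid interval} $J=[kh,(k+1)h)$, $k=0,1,\ldots$. The {\em connection density} of the signal is
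\[
\delta(\mathscr F)=\inf_{h>0}\ \liminf_{t\to\infty}\frac1t\int_0^t\chi_h .
\]
Since $0\le\chi_h\le1$ and $\kappa(J)\ge\int_J\chi$,
\begin{equation}\label{eq:dens}
1\ge\delta(\mathscr F)\ge\liminf_{t\to\infty}\frac1t\int_0^t\chi .
\end{equation}
For $\mathscr F=\mathscr F_0$, one has $\chi(t)=1$ exactly when $\mathbb N(t)$ is strongly connected, and the right side of \eqref{eq:dens} is the {\em lower density} of such times. The second inequality can be strict, because $\delta$ also counts connectivity produced by ever faster alternation of disconnected graphs.

\section{The Observer}
Put $s_{ij}(t)=1/m_i(t)$ for $j\in\mathcal N_i(t)$, and $s_{ij}(t)=0$ otherwise. The observer is
\begin{align}
\dot x_i={}&(A+K_iC_i)x_i-K_iy_i\nonumber\\
&-g_iP_i\Big(x_i-\sum_j s_{ij}(t)x_j\Big),\quad i\in\mathbf m,\label{eq:obs}
\end{align}
with constant gains $g_i>0$. The observer of \cite{WLM} is the case of a common gain $g_i=g$.

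The matrices $K_i$ are designed as in \cite{WLM}. Let $Q_i$ have orthonormal rows and kernel $\mathcal V_i$, so that $Q_i'Q_i=I-P_i$. The equations $Q_iA=\bar A_iQ_i$ and $C_i=\bar C_iQ_i$ define an observable pair $(\bar C_i,\bar A_i)$. Given $\hat\lambda>0$, choose $\bar K_i$ so that all eigenvalues of $\bar A_i+\bar K_i\bar C_i$ have real parts less than $-\hat\lambda$, and put $K_i=Q_i'\bar K_i$. If $\mathcal V_i=\R^n$, put $K_i=0$. Such matrices will be said to have {\em margin} $\hat\lambda$. In the negative results the $K_i$ are arbitrary.

The choice of the $g_i$ depends on which sets of agents need outside help. For $0<\gamma\le\gamma_0$, call a nonempty set $\mathcal S\subset\mathbf m$ {\em $\gamma$-blind} if there is a unit vector $\xi$ with
\[
|(I-P_i)\xi|<\gamma\quad\text{for all }i\in\mathcal S.
\]
The set $\mathbf m$ is not $\gamma$-blind, so all $\gamma$-blind sets belong to $\mathscr F_0$. By compactness of the unit sphere, for small $\gamma$ they are exactly the sets which are not jointly observable.

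\section{Analysis}
By \eqref{eq:sys} and \eqref{eq:obs},
\begin{equation}\label{eq:err}
\dot e_i=(A+K_iC_i)e_i-g_iP_i\Big(e_i-\sum_js_{ij}e_j\Big).
\end{equation}
Whatever the $K_i$ are, $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_m$ is invariant under \eqref{eq:err}, and on this space \eqref{eq:err} reads
\begin{equation}\label{eq:z}
\dot z_i=Az_i+g_i\sum_js_{ij}(P_iz_j-z_i),\qquad z_i\in\mathcal V_i.
\end{equation}
Let $\Phi(t,\tau)$ be the transition map of \eqref{eq:z} on $\mathcal V$, with the operator norm induced by $\|\cdot\|$.

Suppose the $K_i$ have margin $\hat\lambda$. Write $e_i=z_i+o_i$ with $z_i=P_ie_i$. Since $Q_iP_i=0$, one has $Q_i\dot e_i=(\bar A_i+\bar K_i\bar C_i)Q_ie_i$, so $o_i=Q_i'Q_ie_i$ decays at uniform rate $\hat\lambda$. The vector $z_i$ satisfies \eqref{eq:z} with the added term
\[
P_i(A+K_iC_i)o_i+g_iP_i\sum_js_{ij}o_j\in\mathcal V_i .
\]
Variation of constants therefore gives
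\begin{align}
\|e(t)\|\le c_0\|e(\tau)\|\Big(&e^{-\hat\lambda(t-\tau)}+\|\Phi(t,\tau)\|\nonumber\\
&+\int_\tau^t\|\Phi(t,s)\|e^{-\hat\lambda(s-\tau)}ds\Big),\label{eq:voc}
\end{align}
where $c_0$ does not depend on the signal. If $\mathcal V=0$, the observer has uniform rate $\hat\lambda$ for all gains and signals. Assume from now on that $\mathcal V\ne0$.

\subsection{Stability of a switching system with positive connection density}

\begin{theorem}\label{thm:1}
Let \eqref{eq:sys} be jointly observable and let $0<\gamma\le\gamma_0$. Let $\mathscr F\subset\mathscr F_0$ be a nonempty family containing all $\gamma$-blind sets, and let $b$ be the largest size of a set in $\mathscr F$. Given $\lambda>0$ and $0<p\le1$, suppose that every $g_i$ exceeds
\begin{equation}\label{eq:gstar}
g^*=2m(b+1)(b+1)!\Big(\frac{m+1}{b}\Big)^{b}\,\frac{\lambda+\alpha}{\gamma^2p^{b}}
\end{equation}
and that the $K_i$ have margin $\hat\lambda$. The following hold for every measurable signal.

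(a) If $\delta(\mathscr F)\ge p$ and
\begin{equation}\label{eq:margin}
\hat\lambda>\lambda+(m+1)(\lambda+\alpha)\frac{1-p}{p},
\end{equation}
then the observer \eqref{eq:obs} has rate $\lambda$.

(b) If $\hat\lambda>\lambda$ and, for some $T\ge0$,
\begin{equation}\label{eq:unif}
\int_\tau^t\chi\ge p(t-\tau)-T\quad\text{for all }t\ge\tau\ge0,
\end{equation}
then the observer has uniform rate $\lambda$. One constant $c$ in \eqref{eq:rate} serves for all signals satisfying \eqref{eq:unif}.
\end{theorem}

The proof uses two lemmas. For a parameter $q\ge b$, put
\begin{equation}\label{eq:eta}
\eta=\frac{\gamma^2}{(b+1)(b+1)!}\Big(\frac bq\Big)^b.
\end{equation}
For $w\in\mathcal V$ with $\|w\|\le1$, put
\[
d_i=1+\eta-|w_i|^2,\qquad R_{ij}(w)=\frac{d_j+|w_i-w_j|^2}{d_i}.
\]
Note that $\eta\le d_i\le1+\eta$. The first lemma says that $\sum_{i,j}s_{ij}R_{ij}$ is large when the blind sets receive arcs. The second shows that its time average along a normalized solution can exceed $m$ only if the coupling makes the solution decay.

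\begin{lemma}\label{lem:static}
For each $w\in\mathcal V$ with $\|w\|=1$, there are sets $\mathcal S_1,\ldots,\mathcal S_k\in\mathscr F$ and numbers $c_1,\ldots,c_k\ge0$, with $\sum_rc_r\ge q$, such that for all $t$
\begin{equation}\label{eq:static}
\sum_{i,j}s_{ij}(t)R_{ij}(w)\ge\sum_{r=1}^kc_r\chi_{\mathcal S_r}(t).
\end{equation}
\end{lemma}

\noindent\textbf{Proof}
Let $\xi$ be one of the $w_i$ which has norm one, and put
\[
\ell_j=d_j+|w_j-\xi|^2.
\]
Relabel the agents so that $\ell_1\le\cdots\le\ell_m$. Then $\ell_1=\eta<\gamma^2$. Let $k$ be the number of indices with $\ell_j<\gamma^2$. By \eqref{eq:dist}, $|(I-P_j)\xi|\le|w_j-\xi|<\gamma$ for $j\le k$. Hence the sets $\mathcal S_r=\{1,\ldots,r\}$, $r\le k$, are $\gamma$-blind. In particular $k\le b<m$, and $\ell_{k+1}\ge\gamma^2$.

By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
|w_j-\xi|^2&\le\Big(|w_i-\xi|+\sqrt{d_i}\,\frac{|w_i-w_j|}{\sqrt{d_i}}\Big)^2\\
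&\le\ell_i\Big(1+\frac{|w_i-w_j|^2}{d_i}\Big).
\end{align*}
Also $d_j\le\ell_id_j/d_i$. Adding these gives $\ell_j\le\ell_i(1+R_{ij})$. Put $\theta_r=\ell_{r+1}/\ell_r\ge1$. For $i<j$ it follows that
\[
R_{ij}\ge\prod_{r=i}^{j-1}\theta_r-1\ge\sum_{r=i}^{j-1}(\theta_r-1).
\]
All $R_{ij}$ are positive, so
\[
\sum_{i,j}s_{ij}R_{ij}\ge\sum_{r=1}^k(\theta_r-1)\sum_{i\le r<j}s_{ij}.
\]
If $\chi_{\mathcal S_r}(t)=1$, some agent $i\le r$ has $l\ge1$ neighbors outside $\mathcal S_r$ and at most $r$ inside. For this agent $\sum_{j>r}s_{ij}\ge l/(r+l)\ge1/(r+1)$. Thus \eqref{eq:static} holds with $c_r=(\theta_r-1)/(r+1)$.

It remains to bound $\sum_rc_r$. Put $\tilde\theta_r=\theta_r$ for $r\le k$ and $\tilde\theta_r=1$ for $k<r\le b$. The product of the $\tilde\theta_r$ is $\ell_{k+1}/\ell_1\ge\gamma^2/\eta$. The inequality of arithmetic and geometric means gives
\begin{align*}
\sum_{r=1}^kc_r&=\sum_{r=1}^b\frac{\tilde\theta_r}{r+1}-\sum_{r=1}^b\frac1{r+1}\\
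&\ge b\Big(\frac{\gamma^2}{\eta\,(b+1)!}\Big)^{1/b}-\ln(b+1)\\
&=q(b+1)^{1/b}-\ln(b+1).
\end{align*}
This is at least $q$, because $(b+1)^{1/b}\ge1+b^{-1}\ln(b+1)$ and $q\ge b$.
\qed

\begin{lemma}\label{lem:dyn}
Let $\mu>0$ and suppose $g_i\ge2m\mu/\eta$ for all $i$. Then for every signal and all $t\ge\tau\ge0$,
\begin{equation}\label{eq:phi1}
\ln\|\Phi(t,\tau)\|\le\tfrac12+\alpha(t-\tau)-\mu\int_\tau^t(q\chi-m).
\end{equation}
Moreover there is $L\ge0$, independent of the signal and of $t,\tau,h$, such that for all $h>0$
\begin{align}
\ln\|\Phi(t,\tau)\|\le{}&\tfrac12+2\mu qh+\alpha(t-\tau)\nonumber\\
&-\mu\int_\tau^t(q\chi_h-m-Lh).\label{eq:phi2}
\end{align}
\end{lemma}

\noindent\textbf{Proof}
Let $z$ be a nonzero solution of \eqref{eq:z}. It never vanishes. Put $u_i=e^{-2\alpha t}|z_i|^2$, $U=\max_iu_i$ and $w=z/\|z\|$, so that $|w_i|^2=u_i/U$. By \eqref{eq:pol} and the choice of $\alpha$,
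\begin{equation}\label{eq:u}
\frac{\dot u_i}{U}\le g_i\sum_js_{ij}\big(|w_j|^2-|w_i|^2-|w_i-w_j|^2\big).
\end{equation}
The function $U$ is locally Lipschitz. At almost every time, $\dot U=\dot u_i$ for an index with $|w_i|=1$, and for this index the right side of \eqref{eq:u} is nonpositive. Hence $\rho=-\dot U/U\ge0$.

Evaluate $d_i$ and $R_{ij}$ along $w(t)$. Since $\sum_js_{ij}=1$, \eqref{eq:u} gives
\[
\dot d_i=-\frac{\dot u_i}U-\rho|w_i|^2\ge g_id_i\Big(\sum_js_{ij}R_{ij}-1\Big)-\rho .
\]
Define
\[
\Psi=\sum_i\frac{\ln d_i}{g_i},\qquad F(t)=\sum_{i,j}s_{ij}(t)R_{ij}(w(t)).
\]
Divide the last inequality by $g_id_i$, which is at least $2m\mu$, and sum over $i$. The result is
\[
\dot\Psi\ge F-m-\frac{\rho}{2\mu}.
\]
On the other hand, $\eta\le d_i\le1+\eta$ implies
\[
\Psi(t)-\Psi(\tau)\le\sum_i\frac{\ln(1+1/\eta)}{g_i}\le\sum_i\frac1{g_i\eta}\le\frac1{2\mu}.
\]
Therefore $\int_\tau^t\rho\ge2\mu\int_\tau^t(F-m)-1$, that is,
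\begin{equation}\label{eq:F}
\ln\frac{\|z(t)\|}{\|z(\tau)\|}\le\tfrac12+\alpha(t-\tau)-\mu\int_\tau^t(F-m).
\end{equation}
Lemma~\ref{lem:static} gives $F\ge q\chi$, which proves \eqref{eq:phi1}.

By \eqref{eq:z}, $\|\dot z\|\le(|A|+2\max_ig_i)\|z\|$. So $w$ is Lipschitz in time with constant $2(|A|+2\max_ig_i)$. Each $R_{ij}$ is smooth on the compact convex set $\|w\|\le1$. Hence there is $L$, independent of the signal and the solution, such that
\[
\sum_{i,j}|R_{ij}(w(s))-R_{ij}(w(\bar s))|\le L|s-\bar s|
\]
for all $s,\bar s$. On a grid interval $J\subset[\tau,t]$, apply Lemma~\ref{lem:static} to the value of $w$ at the left end of $J$. This gives
\[
\int_JF\ge\sum_rc_r\int_J\chi_{\mathcal S_r}-Lh^2\ge\int_J(q\chi_h-Lh).
\]
The part of $[\tau,t]$ not covered by such intervals has length at most $2h$, and there $F\ge0\ge q\chi_h-q$. Thus
\[
\int_\tau^tF\ge\int_\tau^t(q\chi_h-Lh)-2qh,
\]
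and \eqref{eq:phi2} follows from \eqref{eq:F}.
\qed

\noindent\textbf{Proof of Theorem~\ref{thm:1}}
Take $\mu=\lambda+\alpha$ and put $\lambda_1=\mu(q-m)-\alpha$. At $q=(m+1)/p$, the number $2m\mu/\eta$ equals $g^*$, and $\lambda_1$ equals the right side of \eqref{eq:margin}. By continuity we can fix $q>(m+1)/p$ so that $g_i\ge2m\mu/\eta$ for all $i$ and, in case (a), $\lambda_1<\hat\lambda$. Since $q>b$, Lemma~\ref{lem:dyn} applies.

(a) Choose $p_1<p$ and $h>0$ with $qp_1-Lh\ge m+1$. Since $\delta(\mathscr F)\ge p$, there is $T_1$ such that $\int_0^t\chi_h\ge p_1t-T_1$ for all $t\ge0$. Also $\int_0^\tau\chi_h\le\tau$. Hence
\[
\int_\tau^t(q\chi_h-m-Lh)\ge t-(q-m)\tau-qT_1 .
\]
By \eqref{eq:phi2}, there is a constant $\bar c$ such that
\[
\|\Phi(t,\tau)\|\le\bar c\,e^{-\lambda t+\lambda_1\tau},\qquad t\ge\tau\ge0 .
\]
Substituting this in \eqref{eq:voc} with initial time $0$ gives
\[
\|e(t)\|\le c_0\Big(1+\bar c+\frac{\bar c}{\hat\lambda-\lambda_1}\Big)e^{-\lambda t}\|e(0)\|.
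\]

(b) By \eqref{eq:unif}, $\int_\tau^t(q\chi-m)\ge t-\tau-qT$. So \eqref{eq:phi1} gives $\|\Phi(t,\tau)\|\le\bar c\,e^{-\lambda(t-\tau)}$ with $\bar c=e^{1/2+\mu qT}$. Then \eqref{eq:voc} gives \eqref{eq:rate} with $c=c_0\big(1+\bar c+\bar c/(\hat\lambda-\lambda)\big)$.
\qed

One may always take $\mathscr F=\mathscr F_0$, $\gamma=\gamma_0$ and $b=m-1$. Since $2\big(\frac{m+1}{m-1}\big)^{m-1}<2\exp(2)<15$, the condition on the gains then holds whenever
\begin{equation}\label{eq:g}
g_i\ge15\,m^2\,m!\,\frac{\lambda+\alpha}{\gamma_0^2\,p^{m-1}},\qquad i\in\mathbf m .
\end{equation}
Together with \eqref{eq:dens}, this yields the following.

\begin{corollary}\label{cor:1}
Let \eqref{eq:sys} be jointly observable and let $\lambda>0$. Suppose $\mathbb N(t)$ is strongly connected on a set of times of lower density at least $p>0$. If \eqref{eq:g} holds and the $K_i$ have a margin satisfying \eqref{eq:margin}, the observer has rate $\lambda$. If $\mathbb N(t)$ is always strongly connected, then \eqref{eq:g} with $p=1$ and any margin $\hat\lambda>\lambda$ give uniform rate $\lambda$ under arbitrary measurable switching.
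\end{corollary}

Smaller families $\mathscr F$ cover networks which are never strongly connected. A {\em source component} of a graph is a strongly connected component which no arc enters from outside.

\begin{corollary}\label{cor:2}
Fix a jointly observable system and a set $\mathscr G$ of neighbor graphs. Every source component of every graph in $\mathscr G$ is jointly observable if and only if, for each $\lambda>0$, there are $K_i$ and $g_i$ which give uniform rate $\lambda$ for all measurable signals with values in $\mathscr G$.
\end{corollary}

\noindent\textbf{Proof}
Suppose the source components are jointly observable. Let $\mathscr F$ consist of the sets which are not jointly observable, and take $\gamma$ so small that these are the $\gamma$-blind sets. A nonempty set which no arc enters contains a source component, so it is not in $\mathscr F$. Thus $\chi\equiv1$, and Theorem~\ref{thm:1}(b) applies with $p=1$ and $T=0$.

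Conversely, let $\mathcal S$ be a source component of a graph in $\mathscr G$, and suppose $0\ne\xi\in\bigcap_{i\in\mathcal S}\mathcal V_i$. Hold this graph fixed. Then $e_i(t)=e^{At}\xi$, $i\in\mathcal S$, solves the equations \eqref{eq:err} for $i\in\mathcal S$. This rules out every rate $\lambda>|A|$.
\qed

Equal weighting of neighbors was used only in Lemma~\ref{lem:static}. Suppose instead that $[s_{ij}(t)]$ is any measurable stochastic matrix with $s_{ij}(t)\ge\varepsilon>0$ for $j\in\mathcal N_i(t)$. These weights are at least $\varepsilon$ times the equal weights. Applying Lemma~\ref{lem:static} with $q/\varepsilon$ in place of $q$ shows that Theorem~\ref{thm:1} holds with $g^*$ replaced by $\varepsilon^{-b}g^*$. After a rescaling of the gains, this covers any finite set of weighted graphs, which is the setting of \cite{koo}. The signals in \cite[Theorem 5]{koo} consist of consecutive blocks of length at most some $T_0$, each containing a strongly connected interval of length at least $\Delta>0$. They satisfy \eqref{eq:unif} with $p=\Delta/T_0$ and $T=2\Delta$.

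\subsection{Necessity of positive connection density}
In this subsection $\chi$, $\chi_h$ and $\kappa$ refer to the family $\mathscr F_0$.

\begin{theorem}\label{thm:2}
For any measurable signal, the following statements are equivalent.

(i) $\delta(\mathscr F_0)>0$.

(ii) For every jointly observable system there is $\beta>0$ such that, for every $\lambda\ge1$, some $K_i$ and some gains $g_i\le\beta\lambda$ give the observer \eqref{eq:obs} rate $\lambda$.

\noindent If the signal has finite switching frequency, they are also equivalent to each of the following.

(iii) For every jointly observable system and every $\lambda>0$, there are $K_i$ such that \eqref{eq:obs} has rate $\lambda$ for every sufficiently large common gain $g$.

(iv) For every jointly observable system, there are $K_i$ and $g_i$ for which all solutions of \eqref{eq:err} tend to zero.

(v) $\mathbb N(t)$ is strongly connected on a set of times of positive lower density.
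\end{theorem}

Statement (iii) is the conclusion of \cite[Theorem 1]{WLM}. The proof uses a single family of systems. Let $n=m$, let $\epsilon_1,\ldots,\epsilon_m$ be the standard basis of $\R^m$, and read indices modulo $m$. For $\omega>1$ and $\alpha\ge0$, put
\begin{equation}\label{eq:test}
A=\alpha I,\qquad C_i=\epsilon_i'-\omega\epsilon_{i+1}',\quad i\in\mathbf m .
\end{equation}
A vector $\xi$ in all the kernels $\mathcal V_i=\ker C_i$ satisfies $\xi=\omega^m\xi$. Hence \eqref{eq:test} is jointly observable.

\begin{lemma}\label{lem:lower}
Consider \eqref{eq:test} with any signal, any $K_i$ and any gains $0<g_i\le\bar g$. There is a solution of \eqref{eq:err} such that, for every $t>0$ and every division of $[0,t]$ into consecutive intervals $J_1,\ldots,J_N$,
\begin{equation}\label{eq:lower}
\ln\|e(t)\|\ge\alpha t-m^2\Big(N\ln\omega+\bar g\sum_{k=1}^N\kappa(J_k)\Big).
\end{equation}
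\end{lemma}

\noindent\textbf{Proof}
The projections $P_i=I-C_i'C_i/(1+\omega^2)$ have nonnegative entries. For $l\in\mathbf m$, let $v_l$ be the vector whose entries in positions $l,l-1,\ldots,l-m+1$ are $1,\omega,\ldots,\omega^{m-1}$. With $\Omega=\omega^{m-1}$,
\[
\one\le v_l\le\Omega\one,\qquad v_l\in\mathcal V_i\quad\text{for all }i\ne l.
\]
Take $e_i(0)=v_{i+1}$. Then $e(t)\in\mathcal V$, and by \eqref{eq:z} the vectors $\zeta_i=e^{-\alpha t}e_i$ satisfy $\zeta_i(0)\ge\one$ and
\begin{equation}\label{eq:pos}
\dot\zeta_i=g_i\Big(-\zeta_i+\sum_js_{ij}P_i\zeta_j\Big).
\end{equation}
Regarded as a system on all of $(\R^m)^m$, \eqref{eq:pos} has nonnegative off-diagonal coefficients. Its transition matrix is therefore nonnegative, and a subsolution which starts below a solution stays below it.

It is enough to prove the following claim and apply it to $J_1,\ldots,J_N$ in turn. If $J=[t_0,t_1]$, $c>0$ and $\zeta_i(t_0)\ge c\one$ for all $i$, then
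\begin{equation}\label{eq:claim}
\zeta_i(t_1)\ge c\,\omega^{-m^2}e^{-m^2\bar g\kappa(J)}\one\quad\text{for all }i.
\end{equation}

Call an arc between distinct vertices {\em heavy} if it is present on a subset of $J$ of measure greater than $\kappa(J)$, and {\em light} otherwise. No heavy arc enters a set which attains the minimum defining $\kappa(J)$. So the strongly connected components of the graph of heavy arcs are proper subsets of $\mathbf m$. Number these components $1,2,\ldots$ in topological order, and let $r(i)\le m$ be the number of the one containing $i$. Then $r(j)\le r(i)$ whenever there is a heavy arc from $j$ to $i$.

For each component choose one label $l$ outside it, and put $f_i=\Omega^{-r(i)}v_l$ for all $i$ in that component. Then
\[
P_if_i=f_i,\qquad\Omega^{-r(i)}\one\le f_i\le\Omega^{1-r(i)}\one\le\one .
\]
If $r(j)\le r(i)$, then $f_j\ge f_i$, and so $P_if_j\ge f_i$. This applies to heavy arcs and to self-arcs. For light arcs we still have $P_if_j\ge0$.

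Let $\iota(t)=1$ if some light arc is present at time $t$, and $\iota(t)=0$ otherwise. Then $\int_J\iota\le m^2\kappa(J)$, and on $J$
\[
g_i\Big(-f_i+\sum_js_{ij}P_if_j\Big)\ge-\bar g\,\iota\,f_i .
\]
Thus the functions $c\exp(-\bar g\int_{t_0}^t\iota)f_i$ form a subsolution of \eqref{eq:pos} which lies below $\zeta$ at $t_0$. Since $f_i\ge\Omega^{-m}\one\ge\omega^{-m^2}\one$, \eqref{eq:claim} follows.
\qed

\noindent\textbf{Proof of Theorem~\ref{thm:2}}
Theorem~\ref{thm:1}(a) and \eqref{eq:g}, with $p=\delta(\mathscr F_0)$, show that (i) implies (ii) and (iii).

Assume (ii), and apply it to \eqref{eq:test} with $\alpha=0$ and $\omega=2$. Fix $h>0$ and $\lambda\ge1$. Use \eqref{eq:lower} with $t=Nh$, the grid intervals, and $\bar g=\beta\lambda$. Comparing with \eqref{eq:rate}, dividing by $t$ and letting $N\to\infty$ gives
\[
\lambda\le m^2\Big(\frac{\ln2}h+\beta\lambda\liminf_{t\to\infty}\frac1t\int_0^t\chi_h\Big).
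\]
Here the lower limit along multiples of $h$ equals the full lower limit, because $\chi_h$ is bounded. Now divide by $\lambda$ and let $\lambda\to\infty$. The lower limit is at least $1/(m^2\beta)$ for every $h$, which proves (i).

Clearly (iii) implies (iv), and (v) implies (i) by \eqref{eq:dens}. It remains to show that (iv) implies (v) when the switching frequency is finite. Suppose (v) fails. Take any $\alpha>0$, and choose $\omega>1$ with $m^2\nu\ln\omega\le\alpha/2$. For large $t$, divide $[0,t]$ into at most $\nu t$ intervals on which the graph is constant. On each of them $\kappa(J)=\int_J\chi$. For any $K_i$ and $g_i$, Lemma~\ref{lem:lower} provides a solution with
\[
\frac{\ln\|e(t)\|}{t}\ge\frac\alpha2-\frac{m^2\max_ig_i}{t}\int_0^t\chi .
\]
The last term tends to zero along a sequence of times tending to infinity. So this solution is unbounded, and (iv) fails.
\qed

In the last argument $\alpha$ can be arbitrarily small. Thus, for a signal with finite switching frequency which violates (v), there are systems of arbitrarily weak exponential instability for which no tuning of \eqref{eq:obs} keeps all error trajectories bounded.

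\subsection{A lower bound on the gain}
The sufficient gain \eqref{eq:g} is $90m^3$ times the following necessary one. In particular, the exponents of $\gamma_0$ and $p$ in \eqref{eq:g} cannot be improved.

\begin{theorem}\label{thm:3}
Let $m\ge2$, $0<\gamma\le1/2$ and $\alpha\ge0$. There is a jointly observable system with $n=2$, $A=\alpha I$ and $\gamma_0=\gamma$ which has the following property. If $\lambda>0$, $0<p\le1$, and the agents use a common gain
\begin{equation}\label{eq:glow}
g<\frac{(m-1)!}{6}\,\frac{\lambda+\alpha}{\gamma_0^2\,p^{m-1}},
\end{equation}
then there is a periodic piecewise-constant signal, strongly connected for a fraction $p$ of each period, for which no choice of the $K_i$ gives \eqref{eq:obs} rate $\lambda$.
\end{theorem}

\noindent\textbf{Proof}
Let $v_1=\cdots=v_{m-1}$ and $v_m$ be unit vectors in $\R^2$ at angle $2\arcsin\gamma$, so that $v_1'v_m=1-2\gamma^2$. Let $C_i$ be a nonzero row vector with $C_iv_i=0$. Then $\mathcal V_i$ is spanned by $v_i$. The minimum defining $\gamma_0$ is attained on the bisector of $v_1$ and $v_m$, so $\gamma_0=\gamma$. In the coordinates $z_i=\zeta_iv_i$, \eqref{eq:z} becomes
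\begin{equation}\label{eq:scalar}
\dot\zeta_i=(\alpha-g)\zeta_i+g\sum_js_{ij}(t)(v_i'v_j)\zeta_j .
\end{equation}

During the first fraction $p$ of each period, let $\mathcal N_i=\{1,\ldots,\min(i+1,m)\}$. This graph is strongly connected. During the rest of the period, let $\mathcal N_i=\{1,\ldots,i\}$. The nonzero time averages of the weights are $\bar s_{i,i+1}=p/(i+1)$ for $i<m$ and $\bar s_{ij}=a_i$ for $j\le i$, where
\[
a_i=\frac{i+1-p}{i(i+1)}\quad(i<m),\qquad a_m=\frac1m .
\]
The stochastic matrix $[\bar s_{ij}]$ is irreducible. Let $\pi$ be its stationary distribution, and put $\sigma_k=\sum_{i\ge k}\pi_ia_i$. For $k<m$, the stationary flows out of and into $\{1,\ldots,k\}$ are equal:
\[
\frac{p\,\pi_k}{k+1}=k\,\sigma_{k+1}.
\]
Hence $\sigma_k=\pi_ka_k+\sigma_{k+1}=(k+1)\sigma_{k+1}/p$. Since $\sigma_1\le1$ and $\pi_m=m\sigma_m$,
\begin{equation}\label{eq:pi}
\pi_m\le\frac{p^{m-1}}{(m-1)!}.
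\end{equation}

The matrix $M=[\bar s_{ij}v_i'v_j]$ is nonnegative and irreducible. Let $r$ be its Perron root and $\psi$ a corresponding positive eigenvector. For each $i$, $r=\sum_j\bar s_{ij}(v_i'v_j)\psi_j/\psi_i$, so concavity of the logarithm gives
\[
\ln r\ge\sum_j\bar s_{ij}\big(\ln(v_i'v_j)+\ln\psi_j-\ln\psi_i\big).
\]
Multiply by $\pi_i$ and sum over $i$. The terms in $\psi$ cancel by stationarity. The term $\ln(v_i'v_j)$ vanishes unless exactly one of $i,j$ equals $m$, and the total weight $\pi_i\bar s_{ij}$ of those pairs is $2\pi_m(1-1/m)$. Since $\ln(1-2\gamma^2)\ge-3\gamma^2$ for $\gamma\le1/2$,
\[
r-1\ge\ln r\ge-6\gamma^2\pi_m .
\]
By \eqref{eq:glow} and \eqref{eq:pi}, the matrix $B=(\alpha-g)I+gM$ therefore has the real eigenvalue $\alpha+g(r-1)>-\lambda$.

Take the period to be $1/N$. By the Lie product formula, the transition matrix of \eqref{eq:scalar} over $[0,1]$ tends to $e^B$ as $N\to\infty$. For large $N$ its spectral radius exceeds $e^{-\lambda}$. By periodicity, some solution in $\mathcal V$ then violates \eqref{eq:rate} for every $c$. This solution does not depend on the $K_i$.
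\qed

\section{Conclusion}
The observer \eqref{eq:obs} attains any rate, for any jointly observable system, if its network is strongly connected for a positive fraction of the time. The switching may be arbitrarily fast, and the worst-case common gain is determined up to a factor of order $m^3$. For signals with finite switching frequency, the condition is also necessary if all jointly observable systems are to be handled.

One case is not completely decided. If the switching frequency is not finite and $\delta(\mathscr F_0)=0$, Theorem~\ref{thm:2} shows that gains linear in $\lambda$ fail for some system, but it does not say when faster growing gains succeed.

\begin{thebibliography}{99}

\bibitem{park}
S.~Park and N.~C. Martins.
\newblock Design of distributed LTI observers for state omniscience.
\newblock {\em IEEE Transactions on Automatic Control}, 62(2):561--576, 2017.

\bibitem{TAC18}
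L.~Wang and A.~S. Morse.
\newblock A distributed observer for a time-invariant linear system.
\newblock {\em IEEE Transactions on Automatic Control}, 63(7):2123--2130, 2018.

\bibitem{mitra}
A.~Mitra and S.~Sundaram.
\newblock Distributed observers for LTI systems.
\newblock {\em IEEE Transactions on Automatic Control}, 63(11):3689--3704, 2018.

\bibitem{kim}
T.~Kim, H.~Shim, and D.~D. Cho.
\newblock Distributed Luenberger observer design.
\newblock In {\em Proceedings of the 55th IEEE Conference on Decision and Control}, pages 6928--6933, 2016.

\bibitem{han}
W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen.
\newblock A simple approach to distributed observer design for linear systems.
\newblock {\em IEEE Transactions on Automatic Control}, 64(1):329--336, 2019.

\bibitem{ACC19}
L.~Wang, J.~Liu, and A.~S. Morse.
\newblock A distributed observer for a continuous-time linear system.
\newblock In {\em Proceedings of the 2019 American Control Conference}, pages 86--89, 2019.

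\bibitem{WLM}
L.~Wang, J.~Liu, and A.~S. Morse.
\newblock A distributed observer for a continuous-time linear system with time-varying network.
\newblock arXiv:2003.02134, 2020.

\bibitem{split}
L.~Wang, J.~Liu, B.~D.~O. Anderson, and A.~S. Morse.
\newblock Split-spectrum based distributed state estimation for linear systems.
\newblock arXiv:2210.01232, 2022.

\bibitem{koo}
S.~Koo, J.~G. Lee, and H.~Shim.
\newblock On stability of a distributed observer over switching networks: The case of commutative coupling.
\newblock arXiv:2609.26065, 2026.

\bibitem{liuhuang}
T.~Liu and J.~Huang.
\newblock Distributed exponential state estimation of linear systems over jointly connected switching networks.
\newblock arXiv:2205.00218, 2022.

\bibitem{yang}
G.~Yang, H.~Rezaee, A.~Alessandri, and T.~Parisini.
\newblock State estimation using a network of distributed observers with switching communication topology.
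\newblock {\em Automatica}, 147:110690, 2023.

\bibitem{guay}
S.~Wang and M.~Guay.
\newblock Distributed state estimation for jointly observable linear systems over time-varying networks.
\newblock arXiv:2302.12161, 2023.

\bibitem{chen}
Y.~Chen, T.~Liu, and J.~Huang.
\newblock Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems.
\newblock arXiv:2602.07975, 2026.

\bibitem{aoi}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram.
\newblock Finite-time distributed state estimation over time-varying graphs: Exploiting the age-of-information.
\newblock arXiv:1810.06151, 2018.

\bibitem{xu}
H.~Xu, S.~Liu, B.~Wang, and J.~Wang.
\newblock Distributed observer design over directed switching topologies.
\newblock arXiv:2402.07727, 2024.

\bibitem{shi}
G.~Shi, B.~D.~O. Anderson, and U.~Helmke.
\newblock Network flows that solve linear equations.
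\newblock arXiv:1510.05176, 2015.

\bibitem{mou}
S.~Mou, J.~Liu, and A.~S. Morse.
\newblock A distributed algorithm for solving a linear algebraic equation.
\newblock arXiv:1503.00808, 2015.

\bibitem{liu}
J.~Liu, A.~S. Morse, A.~Nedi\'c, and T.~Ba\c{s}ar.
\newblock Exponential convergence of a distributed algorithm for solving linear algebraic equations.
\newblock arXiv:1701.00554, 2017.

\bibitem{aksoy}
S.~Aksoy, F.~Chung, and X.~Peng.
\newblock Extreme values of the stationary distribution of random walks on directed graphs.
\newblock {\em Advances in Applied Mathematics}, 81:128--155, 2016.

\end{thebibliography}

\end{document}
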